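# Representing Latent Factors through a Single Task

Claude

*Autonomous unpublished manuscript*

## Abstract

How many tasks must an agent master before its internal state has to contain the latent factors of its environment? For optimal classifiers that accumulate noisy evidence, Vafidis, Bhargava and Rangel (2025) showed that $D$ independent linear tasks suffice for $D$ factors. They asked for necessary and sufficient conditions when the decision boundaries are curved. We answer this question for recurrent agents, for all priors and all measurable decision regions. Under Gaussian noise, the prior and the tasks determine an explicit matrix $\Gamma$. Every optimal agent encodes the projection of the maximum likelihood estimate onto the range of $\Gamma$, and some optimal agent encodes nothing more. For independent non-Gaussian factors, this range is spanned by the factors on which some task depends. Under the uniform prior on a cube, one oblique linear task therefore forces all $D$ factors into the state. If the recurrence is linear, the estimate is exactly linearly decodable, whatever the readout. Under non-Gaussian elliptical noise, including Student and exponential power noise, any single non-constant task forces the state to encode the entire posterior.

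## 1 Introduction

An agent that represents the factors of variation in its environment can reuse them on problems it has never met. A common explanation for such representations is breadth of experience: each task reveals one aspect of the world, and enough tasks reveal all of it (Johnston & Fusi, 2023).

This explanation counts the information in the agent's answers. An agent that accumulates evidence must also be ready for what it will see next. Consider a pedestrian deciding whether it is safe to cross a road. A near, slow car and a distant, fast one may warrant the same confidence now, and different confidence after one more glance. The pedestrian may have to remember both distance and speed in order to answer a single question well.

Our starting point is the Disentangled Representation Theorem of Vafidis et al. (2025, Theorem 3.1). It concerns half-space tasks whose normals form a matrix $\mathbf C$ of rank $D$, so that $N_{\text{task}}\ge D$. It states that an optimal classifier encodes the maximum likelihood estimate $\mu(t)$ of the latent state. It adds that the encoding is approximately linear for sigmoid-like outputs, and approximately orthogonal for many random tasks. The proof inverts the current outputs, using the posterior of a flat prior. The case of general decision boundaries is left as an open question.

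The agents in that work are modelled as filters, which update a state one observation at a time. We use this structure to determine exactly what the state must contain.

**Contributions.**

- We give a necessary and sufficient condition for the decodability of $\mu(t)$, valid for every prior and all measurable tasks. When it fails, we identify exactly which part of $\mu(t)$ remains decodable.
- We evaluate the condition for every prior with independent factors. The requirement $N_{\text{task}}\ge D$ is specific to flat and isotropic Gaussian priors within this class. Under the uniform prior used by Vafidis et al., one task suffices in every dimension.
- We prove exact linear decodability for linear recurrences with nonlinear input layers and arbitrary readouts.
- We show that under non-Gaussian elliptical noise one task forces the whole posterior into the state.
- We bound the decoding error of sub-optimal agents by their excess loss, with no independence assumption on their errors.

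### 1.1 Related work

Multi-task identifiability results for feedforward models rely on diverse outputs or tasks (Roeder et al., 2021; Lachapelle et al., 2023), or on independence constraints placed on the representation (Ahuja et al., 2022). Gutheil et al. (2026) adapt the argument of Vafidis et al. to categorical factors, again under a rank condition on the tasks. Sevetlidis (2026) characterizes what a representation must retain for one static decision. We require neither many tasks nor a constraint on the representation.

The principle that a state must separate histories with different futures is due to Nerode (1958), and appears in statistics as transitive sufficiency (Bahadur, 1954). Nayebi (2026) derives memory requirements from low regret on diagnostic families of prediction tasks. Li et al. (2026) characterize the minimal memory needed to imitate an expert, and Vardakostas et al. (2026) study empirically which beliefs a reward makes an agent track. Our Lemma B.1 is a measurable form of Nerode's principle, and we claim no novelty for it. Our contribution is to compute the resulting equivalence of histories.

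The closest precedent for the single-task phenomenon is due to Hazewinkel et al. (1983). They show that no non-constant conditional statistic of the cubic sensor has a finite-dimensional filter. Theorem 3.3 is in that spirit, for a different model and by a different method.

We also borrow several techniques. The Gaussian tilts below are those of stochastic localization (Eldan, 2013). The exceptional role of Gaussian factors, and its detection through zeros of entire functions, belong to the Darmois–Skitovich tradition (Kagan et al., 1973; Courtade, 2024). Our rank argument for linearity resembles the classical one for sufficient statistics of fixed dimension (Dynkin, 1951).

## 2 Problem formulation

**Classification with evidence accumulation.** A latent vector $\mathbf x^*\in\mathbb R^D$ has prior $\pi$. This is any Borel probability measure, or Lebesgue measure (the *flat* prior). The coordinates of $\mathbf x^*$ are the *factors*. The measurements are
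$$\mathbf X(t)=\mathbf x^*+\boldsymbol\xi(t),\qquad t=1,2,\dots,$$
where the $\boldsymbol\xi(t)$ are i.i.d. with density $q$ and independent of $\mathbf x^*$. Unless stated otherwise, $q$ is the $\mathcal N(0,\sigma^2\mathbf I)$ density with $\sigma>0$. The sample mean $\mu(t)$ is then the maximum likelihood estimate over $\mathbb R^D$.

The tasks are Borel functions $y_i:\mathbb R^D\to\{0,1\}$, for $i=1,\dots,N_{\text{task}}$. A history $h=(\mathbf X(1),\dots,\mathbf X(t))$ has likelihood $\ell_h(x)=\prod_s q(\mathbf X(s)-x)$ and posterior $\pi_h\propto\ell_h\pi$. The correct class probabilities are $\mathbf Y^*(h)=\int\mathbf y\,d\pi_h$.

**Agents.** The agent sees the measurements through an injective Borel map $f$ into a Euclidean space. From a fixed initial state it evolves by
$$\mathbf Z(t)=\Psi_t\big(\mathbf Z(t-1),f(\mathbf X(t))\big)\in\mathbb R^{n_t},\qquad \hat{\mathbf Y}(t)=g_t(\mathbf Z(t))\in[0,1]^{N_{\text{task}}},$$
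with arbitrary Borel maps $\Psi_t$ and $g_t$. It is *optimal at time $T$* if $\hat{\mathbf Y}(T)=\mathbf Y^*(h)$ for Lebesgue-almost every history of length $T$. It is *optimal* if this holds at every $T\ge1$.

**Criterion for representation.** The state $\mathbf Z(t)$ *encodes* a statistic $s(h)$ if there is a Borel map $\rho$ with $s(h)=\rho(\mathbf Z(t))$ for almost every $h$.

## 3 Theoretical results

We first define the matrix that takes the place of $\mathbf C^\top\mathbf C$. Draw $x,x'$ independently from $\pi$, or from $\mathcal N(0,\mathbf I)$ if $\pi$ is flat. The quantity
$$J(x,x')=\big(x+x',\ |x|^2+|x'|^2\big)$$
specifies the sphere having the segment from $x$ to $x'$ as a diameter. With $0/0=0$, put
$$\mathbf w_i=\mathbb E\left[\big(y_i(x)-y_i(x')\big)\frac{x-x'}{|x-x'|}\ \middle|\ J\right],\qquad \Gamma=\sum_i\mathbb E\big[\mathbf w_i\mathbf w_i^\top\big].\tag{1}$$
Thus $\mathbf w_i$ averages the directions of those diameters of a sphere whose ends receive different labels. The matrix $\Gamma$ does not depend on $\sigma$, $t$ or $f$. Let $U$ be its range, and let $P$ be the orthogonal projection onto $U$.

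A subspace $W$ *splits* the problem if two conditions hold: every task is almost surely a function of $P_W\mathbf x^*$, and $P_W\mathbf x^*$ is independent of $P_{W^\perp}\mathbf x^*$. For the flat prior we require only the first. A task *depends on* a factor if it is not almost surely a function of the other factors.

**Theorem 3.1 (Minimal Representation Theorem).** *For Gaussian noise, any prior and any tasks, the following hold.*

1. *Every optimal agent encodes $P\mu(t)$ at every time $t$, and there is an optimal agent whose state is $tP\mu(t)$. Hence **every optimal agent encodes $\mu(t)$ if and only if $\Gamma$ has rank $D$**.*
2. *If the factors are independent and non-constant, or the prior is flat, then $U$ is the smallest splitting subspace. For independent non-constant factors none of which is Gaussian, **$U$ is spanned by the axes of the factors on which some task depends**.*
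3. *Suppose an optimal agent has a linear recurrence $\mathbf Z(t)=\mathbf A\mathbf Z(t-1)+\phi(\mathbf X(t))$ in $\mathbb R^n$, where $\phi$, the composition of $f$ with an input layer, is locally Lipschitz. Then there is one matrix $\mathbf M$ such that, for all $t$ and all histories,*
$$P\mu(t)=\tfrac1t\,\mathbf M\big(\mathbf Z(t)-\mathbf Z^\circ(t)\big).\tag{2}$$
*Here $\mathbf Z^\circ(t)$ is the state reached when all measurements are zero. Moreover, $\dim\ker(\mathbf A-\mathbf I)\ge\operatorname{rank}\Gamma$.*

*Proof.* The three points are Theorems B.4, B.6 and B.8. ∎

The main idea is to compare two histories that lead to the same state, and which must therefore agree on every continuation. After cross-multiplying, this says that a certain measure on *pairs* of latent points annihilates an algebra of functions. The algebra distinguishes two pairs exactly when they differ in $J$, which leads to (1).

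To count tasks, group independent factors into *blocks*. Gaussian factors of equal variance form one block, and each non-Gaussian factor is a block by itself. The flat prior has a single block of size $D$.

**Corollary 3.2 (Number of tasks).**

1. *Let $\pi$ have a density that is positive on a bounded open box and zero outside it. The factors may be dependent. A single task $\mathbf 1\{\mathbf c^\top x>b\}$ gives $\operatorname{rank}\Gamma=D$, provided its boundary meets the box and no entry of $\mathbf c$ is zero.*
2. *Let $\pi$ have a density that is positive on an open set. The indicator of one closed ball inside that set gives $\operatorname{rank}\Gamma=D$.*
3. *Let the prior be flat, or let the factors be independent, each with a density that is positive on an open interval and zero outside it. Consider half-space tasks whose boundaries meet the interior of the support, with normals the rows of $\mathbf C$. Then $\operatorname{rank}\Gamma=D$ if and only if the columns of $\mathbf C$ within each block are linearly independent. The least sufficient number of such tasks is the size of the largest block.*

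The proof is in Appendix B.3. For the flat prior, part 3 recovers the rank condition of Vafidis et al. and shows that it is necessary. For their uniform prior, the least number of tasks is one.

**More general noise.** Anisotropic Gaussian noise reduces to Theorem 3.1 by a linear change of coordinates. Other elliptical noise behaves differently.

**Theorem 3.3 (Posterior Representation Theorem).** *Let $D\ge2$ and $q(u)=\exp\big(-V(|\Sigma^{-1/2}u|)\big)$, with $\Sigma$ positive definite. Assume $V$ is continuous, tends to infinity, and grows at most polynomially. Suppose $q$ is not Gaussian. For any prior, if some task is not $\pi$-almost everywhere constant, then every optimal agent encodes the entire posterior $\pi_h$ at every time.*

The proof is in Appendix B.5. Vafidis et al. sketch an extension to such noise on the premise that the posterior is a translate of a known law. Theorem 3.3 needs no such premise, and Corollary B.10 shows that it fails for Student noise.

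**Robustness of results.** We return to Gaussian noise. Networks are often trained to answer only at the end of a trial, and they are never exactly optimal. The next two results, proved in Appendices B.3 and B.6, address these cases.

**Proposition 3.4 (One decision time).** *If the factors are independent and bounded, an agent that is optimal at a single time $T$ encodes $P\mu(t)$ at every $t<T$.*

**Proposition 3.5 (Sub-optimal agents).** *Let $\pi$ be a probability measure, and fix $t\ge1$ and $r>0$. There exist $T>t$ and $K<\infty$, not depending on the agent, with the following property. For any agent, put*
$$\varepsilon=\sum_{s=t+1}^T\mathbb E\big|\hat{\mathbf Y}(s)-\mathbf Y^*(\mathbf X(1),\dots,\mathbf X(s))\big|^2 .$$
*Then some Borel decoder $\rho$ satisfies*
$$\mathbb E\Big[\big|\rho(\mathbf Z(t))-P\mu(t)\big|^2\,\mathbf 1\{|\mu(t)|\le r\}\Big]\le K\varepsilon .$$

Here $\varepsilon$ is the excess squared loss. By Pinsker's inequality, it is at most half the excess cross-entropy.

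## 4 Examples

The following examples show why the hypotheses above are needed. Their calculations are in Appendix A.1.

**Current outputs do not suffice.** Take the uniform prior on $[-\frac12,\frac12]^2$ and the tasks $\mathbf 1\{2x_1+x_2>1\}$ and $\mathbf 1\{-x_1-2x_2>1\}$. The matrix $\mathbf C$ has full rank, yet the optimal outputs at time $T$ do not determine $\mu(T)$. So the inversion argument of Vafidis et al. does not carry over from the flat prior to the uniform one. The example also shows that $t<T$ is needed in Proposition 3.4.

**Dependent factors need not split.** There is a mixture of four Gaussians in $\mathbb R^4$, with one half-space task, for which $U$ is not a splitting subspace. The description in Point 2 therefore cannot replace (1) for general priors.

**Gating can destroy linearity.** The gated recurrence $Z_j(t)=e^{X_j(t)}Z_j(t-1)$, with $Z_j(0)=1$, stores $e^{t\mu_j(t)}$. It is optimal with a suitable readout, but $\mu(t)$ is not affine in its state. Point 3 therefore needs a hypothesis on the architecture.

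## 5 Discussion

We have characterized what an optimal recurrent classifier must retain about a static latent state. Limitations are collected in Appendix A.2.

### 5.1 Implications for representation learning

Task diversity is one route to a complete representation, and the need to update a belief is another. Under Gaussian noise and independent factors, an agent can discard a direction only if the tasks ignore it and it is independent of what is kept. Among Gaussian factors of equal variance, every direction is independent of its orthogonal complement, so each needs its own linear task. A non-Gaussian factor that enters a task cannot be mixed with other factors and then discarded.

### 5.2 Implications for neuroscience

A circuit that reports one binary decision may still have to carry a $D$-dimensional accumulator. For linear dynamics, Point 3 forces a subspace of fixed points of dimension at least $\operatorname{rank}\Gamma$. This is a multidimensional version of the neural integrator of Seung (1996). It is consistent with the continuous attractors that Vafidis et al. found in trained nonlinear networks.

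## A Supplementary materials

### A.1 Calculations for the examples

We use the function $F$ defined in (3) below.

**Current outputs.** Fix $\tau=T/\sigma^2$. The reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$ preserves the prior and exchanges the two tasks. At $\theta=(s,-s)$, both outputs therefore equal one positive analytic function $p(s)$. As $s\to\pm\infty$, the posterior concentrates at $\pm(\frac12,-\frac12)$, so $p(s)\to0$. Hence there are $s\ne s'$ with $p(s)=p(s')$ and $p'(s)p'(s')\ne0$.

At these two points, the derivative of $(F_1+F_2,\,F_1-F_2)$ along $(1,-1)$ is $(2p',0)$. The derivative of $F_1-F_2$ along $(1,1)$ is $\operatorname{Cov}(y_1-y_2,\,x_1+x_2)$. This is positive, because the posterior is a product measure and $y_1-y_2$ is non-constant and nondecreasing in each coordinate.

So $F$ maps two disjoint open sets diffeomorphically onto the same set, and no decoder is correct almost everywhere. An agent can store the running sum before time $T$ and only its outputs at time $T$. It is then optimal up to $T$, but does not encode $\mu(T)$.

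**Dependent factors.** Draw independent uniform signs $i,j$. Given these, let $x_3\sim\mathcal N(i,1)$, $x_4\sim\mathcal N(j,1)$ and $(x_1,x_2)$ be independent. The last is centered Gaussian with precision matrix
$$2\mathbf I+\tfrac12\begin{pmatrix}i&j\\ j&-i\end{pmatrix}.$$
The task is $\mathbf 1\{x_3>0\}$. With $\kappa=(2+\tau)^2-\frac12$, the posterior weight of $(i,j)$ is proportional to
$$\exp\Big(i\Big[\frac{\theta_3}{1+\tau}-\frac{\theta_1^2-\theta_2^2}{4\kappa}\Big]\Big)\,\exp\Big(j\Big[\frac{\theta_4}{1+\tau}-\frac{\theta_1\theta_2}{2\kappa}\Big]\Big).$$
So $F$ is a function of $\theta_3$ and $\theta_1^2-\theta_2^2$, with nonzero derivative in each. By Lemma B.3, $U=\operatorname{span}(e_1,e_2,e_3)$. But $\mathbb E x_4=0$ and $\mathbb E[x_1x_2x_4]=-1/7$, so $U$ does not split.

### A.2 Limitations and future directions

We do not strengthen the orthogonality statement of Vafidis et al. With an unrestricted readout, optimality is preserved by every invertible linear change of state coordinates, so it cannot determine angles. Our linearity result is exact, but it concerns linear recurrences, whereas theirs is approximate and concerns the input to a sigmoid readout.

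The results require a recurrent state. They do not apply to the last-token embedding of a transformer that can reread its inputs.

The constant in Proposition 3.5 is not explicit. We expect it to be very large for one linear task at low noise, since the other directions then matter mainly near the edge of the support. Our results therefore do not predict that finite training with $N_{\text{task}}<D$ will recover all factors. Explicit bounds on this constant remain open.

## B Theoretical derivations

**High-level summary of proof.** We first show that the state determines the responses to all future inputs (B.1). We then compute which histories have the same responses under Gaussian noise (B.2), and evaluate the answer for independent factors (B.3). The remaining sections treat linear recurrences (B.4), other noise (B.5) and sub-optimal agents (B.6).

**Notation.** We write $hu$ for a history $h$ followed by further measurements $u$. We put $S(t)=t\mu(t)$, $\Pi=\pi\otimes\pi$ and $\eta_i(x,x')=y_i(x)-y_i(x')$. For $\theta\in\mathbb R^D$ and $\tau>0$, define
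$$L(\theta,\tau)=\int e^{\theta\cdot x-\tau|x|^2/2}\,d\pi,\qquad F(\theta,\tau)=\frac1{L(\theta,\tau)}\int\mathbf y(x)\,e^{\theta\cdot x-\tau|x|^2/2}\,d\pi.\tag{3}$$
The function $F$ is real analytic. Under Gaussian noise, $\mathbf Y^*(h)=F(S(t)/\sigma^2,\,t/\sigma^2)$. The directional derivative $\partial_vF_i$ is the covariance of $y_i$ and $v\cdot x$ under the normalized measure in (3).

Every noise density considered here is positive, continuous and vanishes at infinity. Consequently, $h\mapsto\pi_h$ is continuous in total variation.

### B.1 States and future responses

**Lemma B.1.** *Let $\mathcal K$ be a nonempty set of positive integers, and let the agent be optimal at the times $t+k$, $k\in\mathcal K$. Let $s$ be a continuous map from histories of length $t$ to a separable Banach space. Suppose that $s(h)=s(h')$ whenever $\mathbf Y^*(hu)=\mathbf Y^*(h'u)$ for all $u$ with length in $\mathcal K$. Then $\mathbf Z(t)$ encodes $s$.*

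*Proof.* Let $H$ be the product, over $k\in\mathcal K$, of the spaces $L^2(\mathbb R^{kD};\mathbb R^{N_{\text{task}}})$ with standard Gaussian measure. Let $R^*(h)\in H$ be the family of functions $u\mapsto\mathbf Y^*(hu)$. Let $R(z)\in H$ be the corresponding outputs of the agent started from state $z$ at time $t$. The map $R^*$ is continuous, and $R$ is Borel by Fubini's theorem and separability. Optimality and Fubini's theorem give $R(\mathbf Z(t))=R^*(h)$ for almost every $h$.

Since $\mathbf Y^*(hu)$ is continuous in $u$, the hypothesis gives $s=\rho\circ R^*$ for a map $\rho$ on the image of $R^*$. On a closed ball of histories, $R^*$ is a quotient map onto a compact set, so $\rho$ is continuous on that set. Countably many such sets cover the image. Thus $\rho$, extended by zero, is Borel, and $s=\rho(R(\mathbf Z(t)))$ almost everywhere. ∎

Call histories $h,h'$ of equal length *equivalent* if $\mathbf Y^*(hu)=\mathbf Y^*(h'u)$ for every nonempty $u$. For $a\in\mathbb R^D$, put $\kappa_a(x,x')=q(a-x)\,q(a-x')$. Two pairs *collide* if every $\kappa_a$ takes the same value on them.

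**Lemma B.2.** *If $h$ and $h'$ are equivalent, then*
$$\int\eta_i(x,x')\,\ell_h(x)\,\ell_{h'}(x')\,B(x,x')\,d\Pi=0\tag{4}$$
*for every $i$ and every $B\in C_0(\mathbb R^{2D})$ that takes equal values on colliding pairs.*

*Proof.* Clearing denominators in $Y_i^*(hu)=Y_i^*(h'u)$ gives (4) with $B=\kappa_{u_1}\cdots\kappa_{u_k}$. These products span a subalgebra of $C_0(\mathbb R^{2D})$ with no common zero. By the Stone–Weierstrass theorem, its uniform closure consists of all $C_0$ functions that agree at any two points it fails to separate. The measure integrated against $B$ is finite, so (4) passes to the closure. ∎

### B.2 Minimal representation under Gaussian noise

**Lemma B.3.** *For $v\in\mathbb R^D$ and any fixed $t\ge1$, the following are equivalent:*

(a) *$v$ is a period of $F(\cdot,T/\sigma^2)$ for every integer $T>t$;*

(b) *$v\perp U$;*

(c) *$\partial_vF=0$ on $\mathbb R^D\times(0,\infty)$.*

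*Proof.* Consider the condition
$$\int\eta_i\;v\cdot(x-x')\;b(J)\,d\Pi=0\qquad\text{for all }i\text{ and all }b\in C_c(\mathbb R^{D+1}).\tag{5}$$
The map $J$ is proper, so $b(J)$ has compact support. For the flat prior, replacing $\pi$ by $\mathcal N(0,\mathbf I)$ multiplies $\Pi$ by a positive continuous function of $J$, and leaves (5) unchanged. The length $|x-x'|$ is a function of $J$, and $\mathbf w_i=0$ where this length vanishes. Conditioning on $J$ therefore shows that (5) holds exactly when $v\cdot\mathbf w_i=0$ almost surely for all $i$. This means $v^\top\Gamma v=0$. So (5) is equivalent to (b).

Assume (a). For each integer $k\ge0$, the vector $kv$ is also a period. Two histories of length $t$ whose sums differ by $\sigma^2kv$ are therefore equivalent. For these histories, $\ell_h(x)\ell_{h'}(x')$ equals $e^{kv\cdot(x-x')/2}$ times a positive continuous function of $J$. We also have
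$$\kappa_a(x,x')\propto\exp\Big(\frac{a\cdot(x+x')}{\sigma^2}-\frac{|x|^2+|x'|^2}{2\sigma^2}\Big),$$
so two pairs collide exactly when they have the same $J$. Lemma B.2 now gives
$$\int\eta_i\,e^{kv\cdot(x-x')/2}\,b(J)\,d\Pi=0\qquad(k=0,1,2,\dots;\ b\in C_c).$$
On the compact support of $b(J)$, the function $v\cdot(x-x')$ is a uniform limit of polynomials in $e^{v\cdot(x-x')/2}$. This proves (5), and hence (b).

Assume (b). Writing a covariance in terms of two independent copies gives
$$\partial_vF_i=\frac1{2L^2}\int\eta_i\;v\cdot(x-x')\;e^{\theta\cdot(x+x')-\tau(|x|^2+|x'|^2)/2}\,d\Pi .$$
The exponential is a function of $J$. By (5), a cutoff and dominated convergence, the integral is zero. This is (c). Finally, (c) clearly implies (a). ∎

**Theorem B.4.** *Point 1 of Theorem 3.1 holds.*

*Proof.* Let two histories of length $t$, with sums $S$ and $S'$, be equivalent. The sum of a continuation is arbitrary, so $(S-S')/\sigma^2$ satisfies Lemma B.3(a). Hence $PS=PS'$. By Lemma B.1, every optimal agent encodes $P\mu(t)$.

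Conversely, Lemma B.3(c) gives $F(\theta,\tau)=F(P\theta,\tau)$. An injective Borel map has a Borel left inverse, so the update $\mathbf Z(t)=\mathbf Z(t-1)+P\mathbf X(t)$, with $\mathbf Z(0)=0$, defines an agent. With readout $g_t(z)=F(z/\sigma^2,t/\sigma^2)$ it is optimal. If $U\ne\mathbb R^D$, the graph of any Borel function from $U$ to $U^\perp$ is Lebesgue-null. This agent then does not encode $\mu(t)$. ∎

### B.3 Independent factors

The flat prior has the same $\Gamma$, null sets and splitting subspaces as $\mathcal N(0,\mathbf I)$. We may therefore assume in this section that $\pi$ is a probability measure.

**Lemma B.5.** *For any prior, every splitting subspace contains $U$, and every task is almost surely a function of $P\mathbf x^*$.*

*Proof.* If $W$ splits, the integrals over $W^\perp$ cancel in (3). Then $F$ depends on $\theta$ only through $P_W\theta$, and Lemma B.3 gives $W^\perp\subset U^\perp$.

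By the strong law of large numbers, $\mathbf x^*$ is a function of the infinite sequence of measurements. Martingale convergence then gives, almost surely,
$$F\Big(\sigma^{-2}\Big(TP\mathbf x^*+\sum_{s\le T}P\boldsymbol\xi(s)\Big),\,T/\sigma^2\Big)\longrightarrow\mathbf y(\mathbf x^*).$$
By Fubini's theorem, we can fix one noise sequence for which this holds for $\pi$-almost every $\mathbf x^*$. The left side is then a function of $P\mathbf x^*$. ∎

**Theorem B.6.** *For independent non-constant factors, $U$ is the direct sum of its intersections with the coordinate subspaces of the blocks. Point 2 of Theorem 3.1 holds.*

*Proof.* Write $\pi=\bigotimes_j\pi_j$ and $L=\prod_jL_j(\theta_j,\tau)$, and put $\psi_j=\log L_j$. Primes denote derivatives in $\theta_j$. Both $L$ and $LF$ are annihilated by $\partial_\tau+\frac12\Delta$. Hence $\mathcal LF=0$, where
$$\mathcal L=\partial_\tau+\tfrac12\Delta+\sum_j\psi_j'\,\partial_j .$$
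Differentiating in a direction $v$ gives
$$\mathcal L(\partial_vF)=-\sum_jv_j\,\psi_j''\,\partial_jF.\tag{6}$$

*Non-Gaussian factors.* Fix $v\perp U$ and $\tau>0$. The left side of (6) vanishes, and $\nabla F$ is unchanged when $\theta$ is replaced by $\theta+sv$. So, for every $\theta$ and every real $s$,
$$\sum_jv_j\,\psi_j''(\theta_j+sv_j,\tau)\,\partial_jF(\theta,\tau)=0.\tag{7}$$
Each $L_j(\cdot,\tau)$ is entire, with $|L_j(z,\tau)|\le e^{|z|^2/(2\tau)}$. Thus $\psi_j''=(L_j'/L_j)'$ is meromorphic, with poles exactly at the zeros of $L_j$. The identity (7) extends to complex $s$.

If $L_j(\cdot,\tau)$ has no zero, Hadamard's factorization theorem makes it the exponential of a polynomial of degree at most two. Then $e^{-\tau x^2/2}\pi_j$ is a multiple of a Gaussian law, which is nondegenerate because the factor is non-constant. So $\pi_j$ has a density that is the exponential of a quadratic, and is itself Gaussian.

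Now let factor $j$ be non-Gaussian with $v_j\ne0$, and choose a zero $\zeta$ of $L_j(\cdot,\tau)$. The coefficient of $\partial_jF$ in (7) has a pole at $s=(\zeta-\theta_j)/v_j$. Another coefficient has a pole there only if
$$\frac{\zeta-\theta_j}{v_j}=\frac{\zeta'-\theta_k}{v_k}$$
for some $k\ne j$ with $v_k\ne0$ and some zero $\zeta'$ of $L_k(\cdot,\tau)$. This confines $\theta$ to countably many hyperplanes. Outside them, (7) forces $\partial_jF(\theta,\tau)=0$, and continuity extends this to all $\theta$. Since $\tau$ was arbitrary, $e_j\perp U$.

*Gaussian factors.* After subtracting the components just treated, we may write $v=\sum_bv^b$, where $v^b$ lies in the Gaussian block of variance $1/a_b$. On that block, $\psi_j''=(a_b+\tau)^{-1}$. Put
$$H_k=\sum_b(a_b+\tau)^{-k}\,\partial_{v^b}F .$$
Equation (6) gives $\mathcal LH_k=-(k+1)H_{k+1}$. Since $H_0=0$, every $H_k$ vanishes. The numbers $(a_b+\tau)^{-1}$ are distinct, so the Vandermonde determinant gives $\partial_{v^b}F=0$ for each $b$.

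*Conclusion.* We have shown that $U^\perp$ is invariant under projection onto each block. The same is then true of $U$. Different blocks are independent, and so are orthogonal projections within a Gaussian block. Thus $P\mathbf x^*$ is independent of $(\mathbf I-P)\mathbf x^*$. By Lemma B.5, $U$ splits and is the smallest splitting subspace.

If no factor is Gaussian, $U$ is spanned by coordinate axes. By Lemma B.5, it contains $e_j$ whenever a task depends on $x_j$. If no task depends on $x_j$, then $e_j^\perp$ splits, and so $e_j\perp U$. ∎

The next lemma does not assume independence.

**Lemma B.7.** *Suppose the convex hull of the support of $\pi$ is a bounded box. If $v$ is a period of $F(\cdot,\tau)$ and $v_j\ne0$, then $\partial_jF(\cdot,\tau)=0$.*

*Proof.* For every integer $k$, we have $\partial_jF_i(\theta,\tau)=\partial_jF_i(\theta+kv,\tau)$. The right side is the covariance of $y_i$ and $x_j$ under the measure in (3) at $\theta+kv$. As $k\to\infty$, that measure concentrates on the face of the box where $v\cdot x$ is largest. The coordinate $x_j$ is constant on this face, so the covariance tends to zero. ∎

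*Proof of Corollary 3.2.* Suppose the density is positive on an open set $O$, and let $v\perp U$. By Lemma B.5, each task satisfies $y_i(x+sv)=y_i(x)$ for almost every $(x,s)$ with both points in $O$. For a closed ball inside $O$, this forces $v=0$, which proves part 2. For a half-space whose boundary meets $O$, it forces $\mathbf c\cdot v=0$, so $\mathbf c\in U$.

In part 1, Lemmas B.3 and B.7 show that $U^\perp$, and hence $U$, is spanned by coordinate axes. Since $U$ contains $\mathbf c$, it equals $\mathbb R^D$.

In part 3, let $W$ be spanned by the projections of all the normals onto all the blocks. Theorem B.6 gives $W\subset U$. The subspace $W$ splits, so $W=U$. It equals $\mathbb R^D$ exactly under the stated condition on $\mathbf C$. ∎

*Proof of Proposition 3.4.* Put $\tau=T/\sigma^2$. By Lemma B.1 with $\mathcal K=\{T-t\}$, it suffices to show that every period $v$ of $F(\cdot,\tau)$ is orthogonal to $U$. If $v_j\ne0$, then $F(\cdot,\tau)$ does not depend on $\theta_j$, by Lemma B.7.

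Let $\bar{\mathbf y}$ be the average of $\mathbf y$ over $x_j$ under the law proportional to $e^{-\tau x_j^2/2}\pi_j$. Let $\theta^0$ be $\theta$ with its $j$-th entry set to zero. Then
$$\int(\mathbf y-\bar{\mathbf y})\,e^{\theta\cdot x-\tau|x|^2/2}\,d\pi=L(\theta,\tau)\big[F(\theta,\tau)-F(\theta^0,\tau)\big]=0 .$$
Uniqueness of Laplace transforms gives $\mathbf y=\bar{\mathbf y}$ almost surely. So $e_j^\perp$ splits, and $e_j\perp U$ by Lemma B.5. This holds for every $j$ with $v_j\neq0$, so $v\perp U$. ∎

### B.4 Linear recurrences

**Theorem B.8.** *Point 3 of Theorem 3.1 holds.*

*Proof.* Assume $U\ne\{0\}$, since otherwise there is nothing to prove. Subtracting $\mathbf Z^\circ(t)$, we may also assume $\phi(0)=0$ and $\mathbf Z(0)=0$. On $\mathbb R^n\times U$, put $\tilde{\mathbf A}=\mathbf A\oplus\mathbf I$ and $\Phi(x)=(\phi(x),Px)$. Then
$$\big(\mathbf Z(t),PS(t)\big)=\sum_{k=0}^{t-1}\tilde{\mathbf A}^k\,\Phi(\mathbf X(t-k)).$$

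Let $\mathcal C$ be the span of all $\tilde{\mathbf A}^k\Phi(x)$ with $k\ge n$, and let $m=\dim\mathcal C$. The map $\tilde{\mathbf A}$ is injective on the range of $\tilde{\mathbf A}^n$, so it restricts to an automorphism of $\mathcal C$. By the Cayley–Hamilton theorem, the vectors $\tilde{\mathbf A}^k\Phi(x)$, for $x\in\mathbb R^D$ and any $m$ consecutive exponents $k\ge n$, already span $\mathcal C$.

Set $t=n+m^2$, and consider the locally Lipschitz map
$$\Xi(x_n,\dots,x_{t-1})=\sum_{k=n}^{t-1}\tilde{\mathbf A}^k\,\Phi(x_k)\in\mathcal C .$$
We claim that its derivative is onto $\mathcal C$ on a set of positive measure. Draw the $x_k$ as independent Gaussian vectors, in $m$ batches of $m$ consecutive indices. Suppose the derivatives from the earlier batches span a proper subspace $E\subset\mathcal C$. For some $k$ in the next batch, $\tilde{\mathbf A}^k\Phi$ is non-constant modulo $E$. Being locally Lipschitz, it has nonzero derivative modulo $E$ on a set of positive measure. So the batch enlarges $E$ with positive conditional probability. After $m$ batches the claim follows.

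By the coarea formula, the preimage under $\Xi$ of a null subset of $\mathcal C$ meets the set where the derivative is onto in a null set. Hence $\Xi$ cannot take almost all of its values in a null subset of $\mathcal C$.

Theorem B.4 gives a Borel map $\rho$ with $PS(t)=\rho(\mathbf Z(t))$ almost everywhere. Fix the last $n$ measurements so that this holds for almost all values of the others. Then $\Xi$ lies almost everywhere in a translate of the graph of $\rho$.

Suppose $\mathcal C$ contained a vector $(0,v)$ with $v\ne0$. The translated graph would meet each line parallel to this vector at most once. Its intersection with $\mathcal C$ would be null, a contradiction.

So $\mathcal C$ lies in the graph of a linear map $\mathbf M_0:\mathbb R^n\to U$. That is, $\mathbf M_0\mathbf A^k\phi(x)=Px$ for all $k\ge n$. With $\mathbf M=\mathbf M_0\mathbf A^n$, we obtain
$$\mathbf M\mathbf A^k\phi(x)=Px\qquad\text{for all }k\ge0\text{ and all }x .$$
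Summing over any history proves (2).

Finally, let $\mathcal R$ be the span of all $\mathbf A^k\phi(x)$. The last identity shows that $\mathbf M\mathcal R=U$, and that $\mathbf A-\mathbf I$ maps $\mathcal R$ into $\mathcal R\cap\ker\mathbf M$. This subspace has codimension $\dim U$ in $\mathcal R$, so $\dim\ker(\mathbf A-\mathbf I)\ge\dim U$. ∎

### B.5 Non-Gaussian noise

A linear change of coordinates reduces Theorem 3.3 to the case $\Sigma=\mathbf I$.

**Lemma B.9.** *Under the hypotheses of Theorem 3.3, the pair $(x,x')$ collides only with itself and with $(x',x)$.*

*Proof.* Let $(x,x')$ and $(z,z')$ collide. Put $G=-\log q$ and $\omega=\delta_x+\delta_{x'}-\delta_z-\delta_{z'}$, so that $G*\omega=0$. Suppose $\omega\ne0$, and write $\omega=\sum_ac_a\delta_a$ with distinct atoms and nonzero weights.

The Fourier transform $\hat\omega$ cannot vanish on a whole centered sphere of radius $r>0$. To see this, choose orthonormal vectors $e,e'$ such that the numbers $a\cdot e'$ are distinct. The function $\alpha\mapsto\hat\omega(r\cos\alpha\,e+r\sin\alpha\,e')$ is entire. At $\alpha=i\beta$, its terms have moduli $|c_a|\exp\big(r(a\cdot e')\sinh\beta\big)$. One term dominates as $\beta\to\infty$, so the function is not identically zero.

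The tempered distribution $\hat G$ satisfies $\hat\omega\,\hat G=0$, and its support is invariant under rotations. That support is therefore contained in $\{0\}$. So $G$ is a radial polynomial, that is, a polynomial in $|u|^2$. Its degree $k$ in $|u|^2$ is at least two, because $q$ is integrable and not Gaussian.

The polynomials $\Delta^kG$, $\Delta^{k-1}G$ and $\Delta^{k-2}G$ have degrees $0$, $1$ and $2$ in $|u|^2$. Also, $\partial_i\partial_j|u|^4=8u_iu_j+4\delta_{ij}|u|^2$. It follows that the span of the derivatives of $G$ contains every polynomial of degree at most two. Differentiating $G*\omega=0$ shows that $\omega$ annihilates all such polynomials. Hence
$$x+x'=z+z',\qquad (x-x')(x-x')^\top=(z-z')(z-z')^\top .$$
These equations give $\{x,x'\}=\{z,z'\}$, so $\omega=0$, a contradiction. ∎

*Proof of Theorem 3.3.* Let $h$ and $h'$ be equivalent. By Lemma B.9, equation (4) holds for every symmetric $B\in C_0(\mathbb R^{2D})$. The symmetrization of the measure in (4) therefore vanishes:
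$$\big(y_i(x)-y_i(x')\big)\big(\ell_h(x)\ell_{h'}(x')-\ell_h(x')\ell_{h'}(x)\big)=0\qquad\Pi\text{-almost everywhere}.$$
Choose a non-constant task $y_i$. The ratio $\ell_h/\ell_{h'}$ takes the same value at $x$ and $x'$ for almost every $(x,x')\in\{y_i=1\}\times\{y_i=0\}$. Both sets have positive measure, so the ratio is $\pi$-almost everywhere constant. Thus $\pi_h=\pi_{h'}$. Now apply Lemma B.1 to $s(h)=d\pi_h/d\pi\in L^1(\pi)$. ∎

**Corollary B.10.** *In Theorem 3.3, take Student noise $q(u)\propto(\nu+|u|^2)^{-(\nu+D)/2}$ with $\nu>0$, and a prior whose support has nonempty interior. Then equivalent histories are permutations of each other. Every optimal agent encodes every continuous symmetric statistic, including $\mu(t)$. If $f$ and all $\Psi_t,g_t$ are continuous, then $n_t\ge tD$.*

*Proof.* For equivalent histories, the continuous ratio $\ell_h/\ell_{h'}$ is constant on the support of $\pi$. The two polynomials $\prod_s(\nu+|x-\mathbf X(s)|^2)$ are then proportional. Their factors are irreducible over $\mathbb R$, so unique factorization shows that the histories agree up to order. Lemma B.1 gives the second claim.

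A continuous optimal agent is optimal at every history, so histories with the same state are equivalent. Near a history with distinct entries, the map $h\mapsto\mathbf Z(t)$ is therefore continuous and injective. Invariance of domain gives $n_t\ge tD$. ∎

### B.6 Sub-optimal agents

*Proof of Proposition 3.5.* For $T>t$, let $H_T=\bigoplus_{k=1}^{T-t}L^2([0,1]^{kD};\mathbb R^{N_{\text{task}}})$. For $a\in U$, let $R_T^*(a)\in H_T$ have components
$$u\longmapsto F\big((ta+u_1+\dots+u_k)/\sigma^2,\ (t+k)/\sigma^2\big).$$
We claim that, for some $T$ and some $\lambda>0$,
$$\|R_T^*(a)-R_T^*(b)\|\ge\lambda|a-b|\qquad(a,b\in U,\ |a|,|b|\le r).\tag{8}$$

If not, there are $a_T\ne b_T$ in this ball with $\|R_T^*(a_T)-R_T^*(b_T)\|\le|a_T-b_T|/T$. Along a subsequence, $a_T\to a$, $b_T\to b$ and $(a_T-b_T)/|a_T-b_T|\to e\in U$. Fix $k$ and pass to the limit in the $k$-th component.

- If $a\ne b$, analyticity makes $t(a-b)/\sigma^2$ a period of $F(\cdot,(t+k)/\sigma^2)$.
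- If $a=b$, the difference quotients and analyticity give $\partial_eF(\cdot,(t+k)/\sigma^2)=0$, so $e$ is a period.

In either case, one nonzero vector of $U$ is a period for every $k\ge1$. This contradicts Lemma B.3, and proves (8).

Fix this $T$. Given the history at time $t$, the density of the next $k$ measurements is a positive continuous function of $(\mu(t),u)$. It is therefore at least some $c>0$ whenever $|\mu(t)|\le r$, $u\in[0,1]^{kD}$ and $k\le T-t$. Let $R(z)\in H_T$ collect the agent's outputs when it continues from state $z$ at time $t$. Then
$$\mathbb E\Big[\|R(\mathbf Z(t))-R_T^*(P\mu(t))\|^2\,\mathbf 1\{|\mu(t)|\le r\}\Big]\le\varepsilon/c .$$

Let $\rho(z)$ be the lexicographically first minimizer of $\|R(z)-R_T^*(a)\|$ over the compact ball $\{a\in U:|a|\le r\}$. This is a Borel function of $z$. When $|\mu(t)|\le r$, inequality (8) and the triangle inequality give
$$\lambda\,|\rho(\mathbf Z(t))-P\mu(t)|\le2\,\|R(\mathbf Z(t))-R_T^*(P\mu(t))\| .$$
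The proposition follows with $K=4/(c\lambda^2)$. ∎
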